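# Sharp conditions for convergence of the iterates of linear trust-search methods, with application to decomposition methods for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giallombardo and Ralph proved that the accumulation points of their linear trust-search method are stationary, and based on it a decomposition method for mathematical programs with equilibrium constraints (MPECs). We ask when the whole sequence of iterates converges. For quadratic programs that are bounded below, with an $\ell_\infty$ trust region and subproblems solved at vertices, convergence is guaranteed if and only if the sufficient-decrease parameter $\alpha$ is at least $1/2$. For cubic objectives it can fail for every $\alpha$. The examples lead to MPECs, satisfying the usual linear independence and upper level strict complementarity conditions, on which no accumulation point of the unmodified decomposition method is M- or B-stationary. We then bound each step by $\psi(\text{predicted decrease})$, where $\psi$ is nondecreasing and $\psi(\tau)\ge\sqrt\tau$. If $\int_0^1\psi(\tau)\,d\tau/\tau<\infty$, then bounded iterates converge for every analytic or $C^1$ semialgebraic objective, however the pieces are selected. For $\alpha<1/2$ and the $\ell_\infty$ norm this condition is also necessary. Sufficiency rests on a Łojasiewicz-type inequality for the value of the linear subproblem.

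**Key words.** sequential linear programming, trust region, convergence of iterates, Łojasiewicz inequality, quadratic program, MPEC

**AMS subject classifications.** 90C30, 90C33, 90C20

## 1. Introduction

We consider the linearly-constrained nonlinear program (NLP)

$$\min f(x)\quad\text{subject to}\quad x\in\mathcal F=\{x\in\mathbb R^n: Ax\le b\},\tag{1.1}$$

in which equations are written as pairs of inequalities, and the MPEC

$$\min f(x)\quad\text{subject to}\quad \min_{1\le j\le\ell}p_{ij}(x)=0\ \ (i=1,\dots,m_p),\quad g(x)\le0,\quad h(x)=0.\tag{1.2}$$

Here $f$ is continuously differentiable and $p_{ij},g,h$ are affine. Let $I$ be a set of pairs $(i,j)$ containing at least one pair for each $i$. Requiring $p_{ij}=0$ on $I$ and $p_{ij}\ge0$ off $I$ gives a *piece* of (1.2), which is a problem of the form (1.1).

The trust-search method of Giallombardo and Ralph [8] minimizes the linearization of $f$ over the feasible points of a polyhedral ball. It shrinks the ball until the actual decrease is at least a fraction $\alpha$ of the predicted decrease. Their decomposition method takes one such step on a piece, and chooses the next piece from the multipliers of the subproblem.

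The convergence theorems of [8] concern accumulation points. Those on M- and B-stationarity also need steps that tend to zero, a property which is first assumed and later enforced by an additional acceptance test. We ask whether the iterates themselves converge when $f$ is as simple as a polynomial and, if they do not, how strong the additional test has to be.

### 1.1. Development of the paper

Section 2 treats the NLP. For quadratic $f$, convex or not, there is a threshold at $\alpha=1/2$. If $f$ is bounded below and the subproblems are solved at vertices, then the iterates converge linearly for $\alpha\ge1/2$ (Theorem 2.3). For each $\alpha<1/2$, which is the customary range, they can oscillate from an open set of starting points. With a cubic objective this happens for every $\alpha$ (Theorem 2.5). All our examples use the $\ell_\infty$ norm, and all their subproblems have unique solutions.

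We call $f$ *tame* if it is real analytic on $\mathbb R^n$, or $C^1$ and semialgebraic. For tame $f$ we prove that, on a compact set and slightly above any fixed level, a short feasible step predicts almost the whole decrease down to that level (Theorem 2.6). Thus the steps of a bounded run are summable, except for some that reduce the remaining decrease by a fixed factor.

Section 3 turns to decomposition. The assumption of vanishing steps in [8, Corollary 3.12] cannot be removed (Theorem 3.1). Moreover, once pieces are switched, no value of $\alpha$ guarantees convergence for quadratic objectives (Theorem 3.2).

Section 4 gives an integral condition on the additional test under which bounded iterates converge for all tame objectives (Theorem 4.1). The modified methods of [8] satisfy it. For $\alpha<1/2$, a single quartic in five variables shows that it cannot be weakened (Theorem 4.3). In particular, vanishing steps do not imply convergence.

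### 1.2. Brief literature review

The global analyses of linear trust-region methods in [5, 7, 8] establish stationarity along subsequences. More recent MPEC methods use subproblems with complementarity constraints [11, 15] or randomly selected pieces [10]. To our knowledge, convergence of the whole sequence has not been studied for the methods of [8].

Without constraints the question is answered by the Łojasiewicz gradient inequality; see Absil, Mahony and Andrews [1] and Noll and Rondepierre [14]. With constraints, the standard tools are its nonsmooth version [4], the framework of Attouch, Bolte and Svaiter [2] and, for quadratic programs, the error bounds of Luo and Tseng [13]. The convergence arguments of [2, 13] require a decrease at least proportional to the squared step length, which the plain trust-search does not provide. The additional test of [8] does provide it, so for locally Lipschitz $\nabla f$ the convergence in our Corollary 4.2 could also be obtained along those lines. That approach does not reach the weaker tests of Theorem 4.1.

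Our Lemma 2.1 adapts the error-bound technique of [13]. The proof of Theorem 2.6 follows Kurdyka [12] in selecting a curve of worst points, one on each level set. The closest negative result we know is that of Bolte, Combettes and Pauwels [3], who construct smooth convex functions on which the Frank–Wolfe iterates fail to converge. Our examples are polynomials of degree at most four, and they depend on the interaction between the trust region and the constraints.

## 2. The trust-search method for linearly-constrained optimization

Fix a polyhedral norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and parameters $\alpha,\beta\in(0,1)$ and $\rho>0$. For $x\in\mathcal F$ and $r>0$ the subproblem $LP(x,r)$ is

$$\chi(x,r)=\max\{-\nabla f(x)^\top d:\ x+d\in\mathcal F,\ \|d\|\le r\}.$$

Since feasible steps can be shortened,

$$\chi(x,r)\ge\chi(x,R)\min\{1,r/R\}\qquad(r,R>0).\tag{2.1}$$

At $x=x^k$ the method **TS-NLP** of [8] solves $LP(x,r)$ for $r=\rho,\beta\rho,\beta^2\rho,\dots$ until the solution $d$ satisfies

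$$f(x)-f(x+d)\ge\alpha\chi(x,r).\tag{2.2}$$

We denote the accepted radius, step and value by $r_k$, $d^k$ and $\chi_k$, so that $x^{k+1}=x^k+d^k$. If $\chi(x^k,\rho)=0$, then $x^k$ is stationary, we take $d^k=0$, and TS-NLP stops. When $f(x^k)$ is bounded below we put

$$f^*=\lim_k f(x^k),\qquad s_k=f(x^k)-f^*.$$

Then $\alpha\chi_k\le s_k-s_{k+1}$, so $\chi_k\to0$.

A solution $d$ of $LP(x,r)$ has multipliers $\lambda\ge0$, supported on the constraints active at $x+d$, and a normal vector $w$ to the ball at $d$, such that

$$\nabla f(x)+A^\top\lambda+w=0,\qquad \lambda^\top(b-Ax)+r\|w\|_*=\chi(x,r).\tag{2.3}$$

The second equation is the inner product of the first with $d$.

We also use Hoffman's lemma [9]: the distance from a point to the solution set of a consistent linear system is at most a constant times the largest constraint violation. The constant does not depend on the right-hand side.

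### 2.1. Convergence for quadratic objectives

Throughout this subsection $f$ is quadratic with Hessian $Q$, and $\{x^k\}$ is an infinite run of TS-NLP on which $f$ is bounded below. Thus $\chi_k>0$ and $s_k>0$. The letter $C$ denotes various constants independent of $k$. We shall use the identity

$$2\,(f(x)-f(z))=(\nabla f(x)+\nabla f(z))^\top(x-z).\tag{2.4}$$

The first lemma finds a stationary point that is close to the current iterate and has multipliers complementary to the *next* iterate.

**Lemma 2.1.** *For all large $k$ there is a stationary point $z^k$ of (1.1) with*

$$\|z^k-x^k\|\le C\sqrt{\chi_k},\qquad f(z^k)=f^*,\qquad \nabla f(z^k)^\top(x^{k+1}-z^k)=0.$$

*Moreover, $s_k$ and $\chi_k$ tend to zero at least geometrically.*

*Proof.* We first show that $\chi_k\le Cr_k^2$. This is clear if $r_k=\rho$. Otherwise a step $d$ was rejected at radius $r_k/\beta$, so that

$$(1-\alpha)\chi_k\le(1-\alpha)\chi(x^k,r_k/\beta)<\tfrac12d^\top Qd\le Cr_k^2 .$$

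Take $\lambda$ and $w$ from (2.3) at iteration $k$, and let $J=\{j:\lambda_j>\sqrt{\chi_k}\}$. Then $\|w\|_*\le C\sqrt{\chi_k}$, and $(b-Ax^k)_j\le\sqrt{\chi_k}$ for $j\in J$. Hence $(x^k,\lambda_J)$ violates the linear system

$$\nabla f(z)+A_J^\top\mu=0,\qquad \mu\ge0,\qquad Az\le b,\qquad A_Jz=b_J\tag{2.5}$$

by at most $C\sqrt{\chi_k}$. There are finitely many such systems. The violation of an inconsistent one is bounded away from zero, because minimizing it is a linear program. So (2.5) is consistent for large $k$, and Hoffman's lemma gives a solution with $\|z^k-x^k\|\le C\sqrt{\chi_k}$. Since $A_Jx^{k+1}=b_J$, we have $\nabla f(z^k)^\top(x^{k+1}-z^k)=0$.

Stationarity of $z^k$ gives $f(x^k)-f(z^k)\ge-C\chi_k$. As $\|z^k-x^k\|\le Cr_k$, (2.1) gives $\nabla f(x^k)^\top(x^k-z^k)\le C\chi_k$, and therefore $f(x^k)-f(z^k)\le C\chi_k$. In particular $f(z^k)\to f^*$.

By (2.4), $f$ is constant on the solution set of each system (2.5). Thus $f(z^k)$ takes finitely many values and eventually equals $f^*$. From then on $s_k\le C\chi_k\le (C/\alpha)(s_k-s_{k+1})$, which proves the last assertion. ∎

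The next lemma is needed only when $\alpha=1/2$. It rules out superlinear decrease while the radius stays constant.

**Lemma 2.2.** *Suppose each $d^k$ is a vertex of the feasible set of $LP(x^k,r_k)$. There are $N\in\mathbb N$ and $\nu>0$ such that, whenever $r_k=\dots=r_{k+N-1}$, we have $s_{j+1}\ge\nu s_j$ for some $j\in\{k,\dots,k+N-1\}$.*

*Proof.* A vertex solves $n$ independent equations from a fixed finite list, with right-hand sides affine in $(x,r)$. Hence $x^{k+1}=T(x^k,r_k)$, where $T$ belongs to a fixed finite set of affine maps.

Let $N$ be the dimension of the space of polynomials of degree at most two in $n+1$ variables. If the radius is constant for $N$ steps, then $s_{k+i}=P_i(x^k,r_k)$ for $i=0,\dots,N$, where the $P_i$ lie in that space. Only finitely many tuples $(P_0,\dots,P_N)$ can occur.

For each tuple fix a linear dependence, written as $P_i=\sum_{l>i}c_lP_l$. Since $\{s_k\}$ is positive and decreasing, we have $i<N$ and $s_{k+i}\le(\sum_l|c_l|)\,s_{k+i+1}$. The finitely many sums $\sum_l|c_l|$ have a common bound $1/\nu$. ∎

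**Theorem 2.3.** *Let $f$ be quadratic and bounded below on $\mathcal F$. Suppose that $\alpha>1/2$, or that $\alpha=1/2$ and the subproblems are solved at vertices. Then TS-NLP either stops or converges R-linearly to a stationary point.*

*Proof.* By Lemma 2.1 there is a decreasing geometric sequence $\{\epsilon_k\}$ with $\|x^k-z^k\|\le\epsilon_k$ for large $k$. Hence $\|x^{k+1}-z^k\|\le r_k+\epsilon_k$. By (2.4),

$$\nabla f(x^{k+1})^\top(x^{k+1}-z^k)=2s_{k+1}.$$

The step back to $z^k$ thus predicts twice the decrease that remains. From (2.1) and (2.2) we obtain

$$0<\frac{s_{k+2}}{s_{k+1}}\le1-2\alpha\min\Big\{1,\frac{r_{k+1}}{r_k+\epsilon_k}\Big\}.\tag{2.6}$$

Since $2\alpha\ge1$, this implies $r_{k+1}<(r_k+\epsilon_k)/(2\alpha)$. If $\alpha>1/2$, it follows that $r_k\to0$ R-linearly.

Now let $\alpha=1/2$. Put $M=\max\{1/\nu,1/(1-\beta)\}$ and consider $r_k,\dots,r_{k+N}$. If one of these radii is at most $M\epsilon_k$, then $r_{k+N}\le(M+N)\epsilon_k$.

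Otherwise $r_{j+1}<(2-\beta)r_j\le r_j/\beta$ for $k\le j<k+N$. All radii have the form $\beta^i\rho$, so $r_k\ge\dots\ge r_{k+N}$. If they were all equal, (2.6) would give $s_{j+1}/s_j\le\epsilon_k/r_k<\nu$ for $j=k+1,\dots,k+N$, contrary to Lemma 2.2. Hence $r_{k+N}\le\beta r_k$.

In both cases $r_{k+N}\le\beta r_k+(M+N)\epsilon_k$, so again $r_k\to0$ R-linearly. As $\|d^k\|\le r_k$, the iterates converge R-linearly. Their limit is also the limit of $\{z^k\}$, and is therefore stationary. ∎

### 2.2. Failure of convergence

All our examples share one device. Fix $\theta\in(0,1)$ and describe $x\in\mathbb R^3$ by the linear coordinates $(u_1,u_2,t)$ defined by

$$x_1=t-u_1-\theta u_2,\qquad x_2=t+\theta u_1+u_2,\qquad x_3=t.\tag{2.7}$$

Points will be written in the new coordinates, while the trust region remains the $\ell_\infty$ ball in $x$. A full step in $t$ can then remove a small amount from $u_2$ only by passing a fraction $\theta$ of it to $u_1$.

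**Lemma 2.4.** *Let $0<\delta\le r$, $0<c_1<c_3$ and $\theta c_1<c_2$. Among the points $(u_1',u_2',t')$ with $u_1',u_2'\ge0$ that lie within distance $r$ of $(0,\delta,t)$, the function $c_1u_1'+c_2u_2'-c_3t'$ has the unique minimizer $(\theta\delta,0,t+r)$.*

*Proof.* Put $e=t+r-t'$. The upper trust-region bounds on $x_3$ and $x_1$ read $e\ge0$ and $u_1'+\theta u_2'+e\ge\theta\delta$. Up to a constant, the objective equals

$$c_1(u_1'+\theta u_2'+e)+(c_2-\theta c_1)u_2'+(c_3-c_1)e .$$

So the stated point is the unique minimizer under these two bounds. Its displacement in $x$ is $(r,\ r-(1-\theta^2)\delta,\ r)$, which satisfies the remaining bounds. ∎

**Theorem 2.5.** *Let $\alpha,\beta\in(0,1)$ and $\rho>0$, and use the $\ell_\infty$ norm. There are a parallelepiped $\mathcal F\subset\mathbb R^3$, a polynomial $f$ of degree at most three, and a nonempty open set of starting points from which every subproblem of TS-NLP has a unique solution, yet neither the iterates nor the multipliers converge. If $\alpha<1/2$, then $f$ can be taken quadratic.*

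*Proof.* By scaling $x$ we may assume $\rho=1$. Choose $\varepsilon\in(0,1]$ and $\theta>0$ with

$$\alpha(1+\varepsilon)<1-\theta,\tag{2.8}$$

taking $\varepsilon=1$ if $\alpha<1/2$. Let $\mathcal F=\{0\le u_1,u_2,t\le1\}$ and

$$f=u_1\varphi(1-t)+u_2\varphi(t)+\tfrac\varepsilon2u_1u_2,\qquad \varphi(t)=1-\varepsilon t-(1-\varepsilon)t^2.\tag{2.9}$$

For $\varepsilon=1$ this is the quadratic $u_1t+u_2(1-t)+\frac12u_1u_2$.

At $(0,\delta,0)$, where $0<\delta<1$, we have $f=\delta$, and the partial derivatives are $(\varepsilon\delta/2,\ 1,\ -\varepsilon\delta)$. By Lemma 2.4 the subproblem of radius $1$ leads uniquely to $(\theta\delta,0,1)$, where $f=\theta\delta$. The predicted decrease is $(1+\varepsilon)\delta-\varepsilon\theta\delta^2/2$. By (2.8), the test (2.2) holds strictly.

The map $(u_1,u_2,t)\mapsto(u_2,u_1,1-t)$ preserves $f$ and $\mathcal F$, and it is the isometry $x\mapsto(1-x_2,1-x_1,1-x_3)$. Hence the iterates are

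$$(0,\delta,0),\quad(\theta\delta,0,1),\quad(0,\theta^2\delta,0),\quad(\theta^3\delta,0,1),\quad\dots\tag{2.10}$$

By (2.3) we have $w\to0$. So the multiplier of $u_2\ge0$ tends to $1$ along even $k$, whereas it vanishes for odd $k$.

Finally, let the starting point $(u_1,u_2,t)\in\mathcal F$ be close to $(0,\delta,0)$. Repeat the proof of Lemma 2.4 with $e=1-t'\ge0$, and with $\gamma=u_1+\theta u_2-t$ in place of $\theta\delta$. The inequalities on the coefficients persist by continuity, so the unique candidate is $(\gamma,0,1)$. Its displacement is $1$ in $x_1$, $1-t$ in $x_3$, and close to $1-(1-\theta^2)\delta$ in $x_2$. It is therefore feasible, and it is accepted by continuity. From there the iterates alternate as in (2.10). ∎

Theorems 2.3 and 2.5 together establish the threshold $\alpha=1/2$ for quadratic programs.

### 2.3. An inequality for tame objectives

If $f$ is tame, the restrictions of $f$ and $\nabla f$ to a cube are globally subanalytic, or *definable* for short. We need the following facts; see [6].

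- Sets and functions obtained from definable ones by first-order formulas are definable.
- A definable family of nonempty sets has a definable selection.
- A bounded definable function of $s>0$ is given, for small $s$, by a convergent power series in $s^{1/N}$ for some $N\in\mathbb N$.
- If $\phi_1,\phi_2$ are continuous and definable on a compact set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|\le C|\phi_1|^\gamma$ for some $C,\gamma>0$.

**Theorem 2.6.** *Let $f$ be tame, $K$ compact, $f^*\in\mathbb R$ and $c\in(0,1)$. There are $\kappa,\bar s\in(0,1)$ such that, for all $x\in\mathcal F\cap K$ with $s=f(x)-f^*\in(0,\bar s)$ and all $r>0$,*

$$\chi(x,r)\ge c\,s\,\min\{1,\ r/s^\kappa\}.\tag{2.11}$$

*Proof.* We may assume that $K$ is a cube. Let $R(x)$ be the infimum of those $r\in(0,1]$ with $\chi(x,r)\ge c\,(f(x)-f^*)$, and let $R(x)=1$ if there are none. Put

$$\Theta(s)=\sup\{R(x):x\in\mathcal F\cap K,\ f(x)=f^*+s\},$$

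with $\sup\emptyset=0$. This function is bounded and definable, so it has a limit as $s\downarrow0$. If the limit is zero, then $\Theta(s)<s^\kappa$ for some $\kappa\in(0,1)$ and all small $s$. Then $\chi(x,s^\kappa)\ge cs$, and (2.11) follows from (2.1).

Suppose the limit is positive. Then there are $\epsilon>0$ and a definable curve $x(s)\in\mathcal F\cap K$ such that, for small $s>0$,

$$f(x(s))=f^*+s,\qquad \chi(x(s),\epsilon)<cs.\tag{2.12}$$

The series expansion of $x(s)$ gives $s\,x'(s)\to0$, and differentiation gives $\nabla f(x(s))^\top x'(s)=1$. Fix $\hat c\in(c,1)$ and put $y(s)=x(s)-\hat c\,s\,x'(s)$.

Let $\sigma(s)\ge0$ be the slack of one of the constraints at $x(s)$. The constraint is affine, so its slack at $y(s)$ is $\sigma(s)-\hat c\,s\,\sigma'(s)$. This is zero if $\sigma$ vanishes identically. Otherwise $\sigma(s)=as^q(1+o(1))$ with $a>0$ and $q\ge0$, and the slack at $y(s)$ equals

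$$as^q\,(1-\hat c\,q+o(1)).$$

If $q\le1$ this is positive for small $s$. If $q>1$ it is $o(s)$.

Thus $y(s)$ violates the constraints by $o(s)$, and Hoffman's lemma gives $\hat y(s)\in\mathcal F$ with $\|\hat y(s)-y(s)\|=o(s)$. The feasible step $d=\hat y(s)-x(s)$ tends to zero and satisfies $-\nabla f(x(s))^\top d=\hat c\,s+o(s)$. This contradicts (2.12). ∎

Dividing (2.11) by $r$ and letting $r\downarrow0$ recovers a Łojasiewicz gradient inequality on $\mathcal F$. The additional content is that a good direction stays feasible long enough to predict the fraction $c$ of the whole gap. The value $c=1$ is not admissible, as $f(x)=x-x^2$ on $[0,\infty)$ with $f^*=0$ shows.

We now allow the polyhedron to change from step to step. Given finitely many polyhedra, call $\{x^k\}$ a *descent sequence* if, for each $k$, the point $x^k$ lies in one of them and $d^k=x^{k+1}-x^k$ solves $LP(x^k,r_k)$ on it and satisfies (2.2). As before, $d^k=0$ when $\chi_k=0$.

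**Proposition 2.7.** *Let $f$ be tame and $\{x^k\}$ a bounded descent sequence. There is a possibly finite or empty list of indices $k_0<k_1<\cdots$ such that $s_{k_j}\le(1-\alpha/2)^j$, and such that the sum of $\|d^k\|$ over all other indices is finite.*

*Proof.* If some $s_k$ is zero, all later steps vanish. Otherwise apply Theorem 2.6 with $c=1/2$ to each polyhedron, and take the smallest $\kappa$ and $\bar s$. For large $k$ we have $s_k<1$ and

$$s_k-s_{k+1}\ge\tfrac\alpha2\,s_k\min\{1,\|d^k\|/s_k^\kappa\}.$$

List the large indices with $\|d^k\|>s_k^\kappa$. At each of them $s_{k+1}\le(1-\alpha/2)s_k$, which gives the first assertion. At the other large indices, concavity of $s\mapsto s^\kappa$ gives

$$s_k^\kappa-s_{k+1}^\kappa\ge\kappa s_k^{\kappa-1}(s_k-s_{k+1})\ge\tfrac{\kappa\alpha}2\|d^k\|,$$

and the left-hand sides have a finite sum. ∎

As a first application, convex analytic objectives need no restriction on $\alpha$.

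**Corollary 2.8.** *Let $f$ be convex and real analytic on $\mathbb R^n$, and let each $d^k$ be a least-norm solution of its subproblem. Then every bounded run of TS-NLP converges to a minimizer.*

*Proof.* Accumulation points are stationary [8, Theorem 2.8], so $f^*$ is the minimum value. Let $x^*$ be a minimizer. Let $L$ be the subspace of directions along which $f$ is constant everywhere, and $P$ the orthogonal projection onto $L^\perp$.

If $x$ is another minimizer, then $f$ is constant on $[x^*,x]$. By analyticity it is constant on the whole line through these points, and by convexity on every parallel line. Hence $P(x-x^*)=0$. The last of the facts listed above now gives $\|P(x^k-x^*)\|\le Cs_k^\gamma$, and so $\|Pd^k\|\le2Cs_k^\gamma$.

By Hoffman's lemma there is $y\in\mathcal F$ with $Py=Px^{k+1}$ and $\|y-x^k\|\le C'\|Pd^k\|$. Since $\nabla f\perp L$, the step $y-x^k$ predicts the same decrease as $d^k$. The least-norm property gives $\|d^k\|\le\|y-x^k\|=O(s_k^\gamma)$. By Proposition 2.7, $\sum_k\|d^k\|<\infty$. ∎

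## 3. Decomposition for mathematical programs with linear complementarity constraints

We recall the terminology of [8]. The Lagrangian of (1.2) is $f+\lambda^\top g+\mu^\top h-\sum\xi_{ij}p_{ij}$. At a feasible point, constraint $i$ is *multi-active* if at least two of its functions $p_{ij}$ vanish. *MPEC-LICQ* means that the gradients of all active functions are linearly independent.

A feasible point is *weakly stationary* if the gradient of the Lagrangian vanishes for some multipliers that are supported on the active functions and have $\lambda\ge0$. It is *M-stationary* if, in addition, the multipliers of each multi-active constraint are all nonnegative or include at most one nonzero value. *Upper level strict complementarity* (ULSC) means that every active function of a multi-active constraint has a nonzero multiplier. A feasible point is *B-stationary* if it is stationary for every piece containing it.

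The method **TS-MPEC** [8, Algorithm 3.10] takes one trust-search step on a piece $I^k$ and obtains multipliers $\xi^k$. It stops only if these certify that $x^k$ is B-stationary. Among the pairs $(i,j)\in I^k$ with $i$ multi-active at $x^{k+1}$, it finds one with least $\xi^k_{ij}$. If that multiplier is negative, the pair is exchanged for another pair $(i,\tilde\jmath)$ active at $x^{k+1}$. Otherwise the piece is kept.

By [8, Corollary 3.12], an accumulation point satisfying MPEC-LICQ and ULSC is B-stationary, provided that $d^k\to0$ along the corresponding subsequence. Without this proviso, the multipliers can recommend the wrong piece at every iteration.

**Theorem 3.1.** *Let $\alpha,\beta\in(0,1)$ and $\rho>0$, and use the $\ell_\infty$ norm. There is an MPEC in five variables, with compact feasible set and MPEC-LICQ everywhere, such that the following holds for a nonempty relatively open set of feasible starting points. Every subproblem of TS-MPEC has a unique solution, ULSC holds at every accumulation point, and no accumulation point is M- or B-stationary. The objective has degree at most three, and is quadratic if $\alpha<1/2$.*

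*Proof.* Take $\rho=1$. Add to the problem of Theorem 2.5 two variables $p,q\le1$ with $\min\{p,q\}=0$, and add the term $(2t-1)(p-q)$ to (2.9). All constraint functions are bounds on linear coordinates, so MPEC-LICQ holds.

Start at $(0,\delta,0)$ with $p=q=0$, on the piece that fixes $p=0$. The subproblem separates. The first three variables move as in (2.10), and $q$ stays at zero because its partial derivative is $1$. The trust-region bounds on $p$ and $q$ are inactive, so $(\xi_p,\xi_q)=(-1,1)$, and the method switches to the piece that fixes $q=0$.

At the new point $t=1$, so the two partial derivatives have changed sign. Hence $p$ stays at zero, $(\xi_p,\xi_q)=(1,-1)$, and the method switches back. This repeats forever. The two accumulation points are weakly stationary, with unique multipliers $(\xi_p,\xi_q)=\pm(1,-1)$. They satisfy ULSC and are not M-stationary. Increasing the variable with the negative multiplier is a feasible descent direction, so they are not B-stationary.

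For a nearby feasible starting point with $q>0$, the initial piece must fix $p=0$. The first step sets $q=0$ and gives $\xi_p=2t-1<0$. The continuity argument in the proof of Theorem 2.5 applies to the other variables. ∎

The proof of Theorem 2.3 uses a step back towards the previous iterate. A change of piece can make that step infeasible, and the threshold then disappears.

**Theorem 3.2.** *Let $\alpha,\beta\in(0,1)$ and $\rho>0$, and use the $\ell_\infty$ norm. There is an MPEC with quadratic objective and MPEC-LICQ everywhere on which TS-MPEC has a bounded run that does not converge, although all its subproblems have unique solutions.*

*Proof.* Take $\rho=1$, and choose $\varepsilon\in(0,1)$ and $\theta>0$ satisfying (2.8). The variables are $a,y\in\mathbb R^4$ and $x_1,x_2\in\mathbb R$. Write $u_1=a_2+a_4$, $u_2=a_1+a_3$ and $t=y_2+y_4$. The constraints are the first two equations of (2.7), together with

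$$a\ge0,\qquad y_1+y_2+y_3+y_4=1,\qquad \min\{y_1,y_3\}=\min\{y_2,y_4\}=0 .$$

At most three of the $y_i$ vanish, so MPEC-LICQ holds. With indices taken modulo $4$, let

$$f=\sum_{i=1}^4a_i\big(y_i+(1-\varepsilon)y_{i+1}+y_{i+2}\big)+\tfrac\varepsilon2u_1u_2-y_1y_3-y_2y_4 .$$

Let $e_i$ denote the unit vectors. Start at $(a,y)=(\delta e_1,e_1)$, with $0<\delta<1/3$, on the piece $y_3=y_4=0$. On this piece $t=y_2$, and the linearized objective is, up to a constant,

$$\tfrac{\varepsilon\delta}2u_1'+u_2'-\varepsilon\delta t'+(1-\varepsilon)a_4' .$$

By Lemma 2.4 the subproblem of radius $1$ leads uniquely to $(\theta\delta e_2,e_2)$. The actual and predicted decreases are those in the proof of Theorem 2.5, so the step is accepted and $\|w\|_*\le2\delta$.

At the new point only the constraint $\min\{y_1,y_3\}=0$ is multi-active, and the multiplier of $y_2\ge0$ is zero. Let $D$ be the vector that raises $y_3$ by one and lowers each of $y_2,x_1,x_2$ by one. The inner product of the subproblem's stationarity equation with $D$ shows that the multiplier of $y_3=0$ equals

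$$\nabla f^\top D+w^\top D\le-1+\varepsilon\delta+2\delta<0 .$$

The next piece is therefore $y_4=y_1=0$. This is the initial configuration with $\delta$ replaced by $\theta\delta$ and all indices shifted by one. The shift, combined with $(x_1,x_2)\mapsto(1-x_2,1-x_1)$, is an isometry preserving the problem. Hence $y^k$ cycles through $e_1,\dots,e_4$. ∎

## 4. Restoring convergence by a forcing condition

A *forcing function* is a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(\tau)\ge\sqrt\tau$. The subroutine $\mathbf{TS}^\psi$ accepts the first trial step that satisfies both (2.2) and

$$\|d\|\le\psi(\chi(x,r)).\tag{4.1}$$

It terminates, because at a nonstationary point $\chi(x,r)/r$ is bounded away from zero for $r\le\rho$.

The plain trust-search is the case $\psi(\tau)=\rho+\sqrt\tau$. The modified subroutine $\mathbf{TS}^+$ of [8] requires $\|d\|\le\chi(x,r)/r$, so its steps satisfy (4.1) with $\psi(\tau)=\sqrt\tau$. The dividing line between these two cases is the Dini condition

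$$\int_0^1\frac{\psi(\tau)}{\tau}\,d\tau<\infty.\tag{4.2}$$

By the integral test, for any $C>0$ and $q\in(0,1)$, condition (4.2) is equivalent to $\sum_j\psi(Cq^j)<\infty$.

### 4.1. Sufficiency of the Dini condition

**Theorem 4.1.** *Let $f$ be tame and let the forcing function $\psi$ satisfy (4.2). Every bounded descent sequence whose steps satisfy (4.1) has $\sum_k\|d^k\|<\infty$, and hence converges.*

*Proof.* At the indices listed in Proposition 2.7 we have

$$\|d^{k_j}\|\le\psi(s_{k_j}/\alpha)\le\psi\big((1-\alpha/2)^j/\alpha\big),$$

and these bounds are summable. The other steps are summable by the same proposition. ∎

The theorem places no restriction on $\alpha$ or on the selection of pieces, and it does not require $\nabla f$ to be Lipschitz.

**Corollary 4.2.** *Let $f$ be tame. Every bounded infinite run of TS-NLP or TS-MPEC with the subroutine $\mathbf{TS}^+$ converges. If the gradients of the active constraint functions are linearly independent at the limit, then the whole sequence of multipliers converges too. Here each equation is counted once, with a single multiplier.*

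*Proof.* The first assertion follows from Theorem 4.1. By [8, Theorem 4.3(i)], $\chi_k/r_k\to0$ along any convergent subsequence of $\mathbf{TS}^+$ iterations on a fixed piece. There are finitely many pieces, so $w\to0$ in (2.3). For large $k$ the multipliers are supported on functions active at the limit. Linear independence and the first equation of (2.3) then give convergence. ∎

By [8, Theorem 4.5], the limit of the decomposition method is M-stationary under MPEC-LICQ, and B-stationary if ULSC holds as well.

### 4.2. Necessity of the Dini condition

In the last example the device (2.7) makes $f$ decrease geometrically, while every step is nearly as long as (4.1) allows. Two further variables turn these steps into a motion back and forth across an interval.

**Theorem 4.3.** *Let $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and $\rho>0$, and use the $\ell_\infty$ norm. There are a quartic $f$ on $\mathbb R^5$, a polyhedral cone $\mathcal F$ and a starting point with the following property. For every forcing function $\psi$ that violates (4.2), the run of TS-NLP with the subroutine $\mathbf{TS}^\psi$ is bounded and does not converge, although all its subproblems have unique solutions.*

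*Proof.* We may assume $\rho\le1$. Indeed, an example $f$ for radius $1$ gives the example $\rho^2f(x/\rho)$ for radius $\rho$, because $\psi(\rho^2\tau)/\rho$ is again a forcing function violating (4.2).

Choose $\varepsilon,\theta\in(0,1/4]$ with

$$1-\varepsilon-\theta^2(1+2\varepsilon)>\alpha(2+3\varepsilon),\tag{4.3}$$

and put $\Lambda=4/\beta^2$. Add two variables $m,y$ to (2.7), write $U=u_1+u_2$, and let

$$\mathcal F=\{u_1\ge0,\ u_2\ge0,\ |m|\le U\},$$

$$\frac f\Lambda=u_1^2(1+\varepsilon t)+u_2^2(1-\varepsilon t)+\frac\varepsilon2u_1u_2U+\frac\varepsilon{40}\Big(y\,(m^3-2U^2m)-\frac12Um^2\Big).$$

*The subproblem.* Consider a point $(u_1,u_2,t,m,y)=(0,\delta,t,\sigma\delta,y)$ with $\delta>0$, $\sigma=\pm1$, $|t|\le1$, $|y|\le3$ and $y\ne\sigma$. Let $2\delta\le r\le1$.

The partial derivatives of $f/\Lambda$ with respect to $y$ and $m$ are $-\varepsilon\sigma\delta^3/40$ and $\varepsilon\delta^2(y-\sigma)/40$. Ignore for the moment the trust-region bounds on $m$. Any solution then has $y'=y+\sigma r$ and $m'=\sigma'U'$, where $\sigma'=\operatorname{sign}(\sigma-y)$. Eliminating $m'$ leaves the problem of Lemma 2.4 with

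$$c_1=\varepsilon\delta^2\Big(\frac12-\frac\gamma{40}\Big),\qquad c_2=2\delta(1-\varepsilon t)-\frac{\varepsilon\gamma\delta^2}{40},\qquad c_3=\varepsilon\delta^2,$$

where $\gamma=4\sigma y+\frac12+|y-\sigma|$. Since $|\gamma|<20$, we have $0<c_1<c_3<\delta<c_2$. The unique solution therefore leads to

$$(\theta\delta,\ 0,\ t+r,\ \sigma'\theta\delta,\ y+\sigma r).\tag{4.4}$$

It satisfies the ignored bounds because $(1+\theta)\delta\le r$, and it has $\|d\|=r$. The isometry $(u_1,u_2,t)\mapsto(u_2,u_1,-t)$ preserves the problem. So the same analysis applies when $(u_1,u_2)=(\delta,0)$, with $t$ decreasing by $r$.

*The accepted radius.* Uniformly in $t$, $y$ and $r$,

$$\chi(x,r)/\Lambda=\delta^2\big(2-2\varepsilon t+\varepsilon r\big)+O(\delta^3),$$

$$\big(f(x)-f(x+d)\big)/\Lambda=\delta^2\big(1-\varepsilon t-\theta^2(1+\varepsilon(t+r))\big)+O(\delta^3).$$

By (4.3) there is $\delta_0\in(0,\rho/2]$ such that, for all $\delta\le\delta_0$ and $r\in[2\delta,1]$, the test (2.2) holds and $\Lambda\delta^2\le\chi(x,r)\le3\Lambda\delta^2$.

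Let $\bar r(\delta)$ be the largest trial radius not exceeding $\psi(\Lambda\delta^2)$. Since $\psi(\Lambda\delta^2)\ge2\delta/\beta$,

$$\bar r(\delta)\ge\min\{\rho,\beta\psi(\Lambda\delta^2)\}\ge2\delta .$$

This radius passes both tests. Hence the accepted radius $r$ satisfies

$$\bar r(\delta)\le r\le\psi(3\Lambda\delta^2).\tag{4.5}$$

*The run.* Start at $(0,\delta_0,0,\delta_0,y_0)$. Choose $y_0\in(-1,1)$ so that neither $y_0-1$ nor $y_0+1$ is an integer combination of trial radii. This excludes only countably many values and ensures that $y_k\ne\pm1$. We check by induction that the analysis above applies at every iteration, with $\delta_k=\theta^k\delta_0$.

Since $3\theta^2\le1$, (4.5) gives $r_{k+1}\le\psi(\Lambda\delta_k^2)$, and so $r_{k+1}\le\bar r(\delta_k)\le r_k$. Thus $t_k=r_0-r_1+\dots\pm r_{k-1}$ stays in $[0,1]$.

Put $\eta_k=\sigma_ky_k$. By (4.4), if $\eta_k<1$ then $\sigma_{k+1}=\sigma_k$ and $\eta_{k+1}=\eta_k+r_k$. If $\eta_k>1$ then $\sigma_{k+1}=-\sigma_k$ and $\eta_{k+1}=-\eta_k-r_k$. Hence $\eta_k$ stays in $[-3,2]$. This completes the induction and shows that the run is bounded.

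Finally, because (4.2) fails,

$$\sum_kr_k\ge\sum_k\min\{\rho,\ \beta\psi(\Lambda\delta_0^2\theta^{2k})\}=\infty .$$

So $\sigma_k$ changes sign infinitely often, and each of the inequalities $y_k>1$ and $y_k<-1$ holds infinitely often. ∎

For instance, let $\alpha<1/2$, use the $\ell_\infty$ norm, and let $\psi(\tau)=(\log(1/\tau))^{-p}$ near zero, with $p>0$. The steps of a bounded run tend to zero for every such $p$. Convergence of all bounded runs for all polynomial objectives holds exactly when $p>1$.

## 5. Conclusion

A linear subproblem can produce a long step in return for a very small decrease, and this can recur indefinitely even on a quadratic program. For a quadratic program that is bounded below, with subproblems solved at vertices, the choice $\alpha\ge1/2$ prevents it. For cubic objectives, or for decomposition with quadratic objectives, no choice of $\alpha$ does. Some safeguard such as the one introduced in [8] is therefore needed. For tame objectives and bounded runs it may be as weak as the Dini condition allows and, when $\alpha<1/2$, no weaker.

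We have not determined whether the Dini condition remains necessary for $\alpha\ge1/2$. Our positive results hold for every polyhedral norm, whereas the examples are specific to $\ell_\infty$.
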